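# How many examinees does it take to produce a dendrogram?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sorting task, each of $N$ examinees partitions $M$ words into piles, and a dendrogram is computed from the resulting Hamming distance. The least $N$ for which every binary topology occurs, regardless of how ties are broken, is studied. For the nearest and furthest neighbor methods it is $M-2$. For the group average method we prove that it is $(\log M)^{2+o(1)}$. If each examinee may use only a fixed number $q\ge2$ of piles, it is $(\log M)^{3+o(1)}$. The upper bounds are constructions for arbitrary trees. The lower bounds come from error-correcting codes contained in any data that produce a long chain.

## 1 Introductory Remarks

A dendrogram computed from sorting data is often read as a picture of what a group of people has in mind. The data are very coarse, however, since a distance obtained from $N$ people takes only $N+1$ values. In this paper we ask which dendrograms such data can express at all.

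**Example 1.1 (Sorting English words).** Kobayashi and Orita [9] compare the mental lexicons of groups of about 30 examinees who sort sets of about 50 words. They model a lexicon by an arbitrary dendrogram and estimate it by the group average method. With the nearest or furthest neighbor method, some topologies on 50 words could not be determined by any answers of fewer than 48 examinees (Lemma 2.3).

The group average method behaves quite differently. A polylogarithmic number of examinees can produce any topology, even one of depth $M-1$. The exponent is 2 for free sorting and 3 when the number of piles is bounded.

In section 2, we define the problem and state the theorem. Section 3 gives the construction for free sorting, and section 4 gives the construction with two piles. In section 5, we prove that both are optimal up to powers of $\log\log M$.

Three lines of earlier work are related to ours. First, the question is modeled on one about voting. McGarvey [10] showed that every tournament is the majority relation of some electorate. Stearns [15] and Erdős and Moser [4] showed that the number of voters needed has order $M/\log M$. Their lower bound is a counting argument. Here counting gives only a constant, because the numbers of topologies and of partitions are both $\exp((1+o(1))M\log M)$.

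Second, phylogenetics asks how many partitions single out a tree by compatibility. Four suffice [7], whereas at least $(M-3)/(q-1)$ are needed if each has at most $q$ parts [14]. Those results concern a different rule. In particular, our two-pile data need not be compatible with the tree they produce.

Third, Davidson and Sullivant [1] studied the cones of real distance matrices on which the group average method makes a given sequence of merges. We ask how small a data set can reach the cones of a given topology. For the practical importance of ties, see [5]. We know of no earlier upper bound for our problem better than the elementary $M-2$, and of no earlier unbounded lower bound for free sorting.

## 2 Sorting data and the dendrograms they produce

The words are $[M]=\{1,\dots,M\}$. A *sort* is a partition of $[M]$, and its parts are *piles*. Given $N$ sorts, let $s(i,j)$ be the number of them in which $i$ and $j$ share a pile. The Hamming distance of [9] is $1-s/N$. For disjoint sets $A,B$, write $s(A,B)$ for the average of $s$ over $A\times B$. We use the same convention for other functions of pairs.

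The group average method starts from singletons and repeatedly merges two current clusters $A,B$ maximizing $s(A,B)$. The nearest and furthest neighbor methods replace the average by the maximum and the minimum, respectively. The clusters formed in a run make up a rooted binary tree, the *topology* of the dendrogram.

We say that the data **produce** a topology $T$ if every run gives $T$, however ties are broken. Some condition on ties is necessary, since otherwise a single pile would give every topology. Let $\mathcal N(M)$ be the least $N$ such that every binary topology on $[M]$ is produced by at most $N$ sorts under the group average method. Define $\mathcal N_q(M)$ in the same way, allowing at most $q$ piles in each sort.

**Theorem 2.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $M\ge16$ and $q\ge2$,*

$$\text{(1)}\qquad c_1\frac{(\log M)^2}{\log\log M}\le \mathcal N(M)\le 8(\log_2M)^2+10\log_2M,$$

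$$\text{(2)}\qquad \frac{c_1}{q}\left(\frac{\log M}{\log\log M}\right)^3\le \mathcal N_q(M)\le c_2(\log M)^3 .$$

The proof occupies sections 3–5. Throughout, $L=\log M$ is the natural logarithm. The lower bounds use the *caterpillar*, whose nontrivial clusters are $[2],[3],\dots,[M]$.

**Lemma 2.2.** *Suppose that the data produce the caterpillar under one of the three methods, and put $h_k=s([k-1],\{k\})$ for $k\ge2$. Then*

$$s(i,j)<h_k\quad(k\le i<j),\qquad s([k-1],\{j\})<h_k\quad(j>k).\tag{2.1}$$

*In particular, $N\ge h_2>h_3>\dots>h_M\ge0$.*

**Proof.** Every run passes through the clusters $[k-1],\{k\},\dots,\{M\}$. If (2.1) failed, some run would then form a cluster outside the caterpillar. The value $h_{k+1}$ lies between $s([k-1],\{k+1\})$ and $s(k,k+1)$, and both are below $h_k$. $\square$

**Lemma 2.3.** *For the nearest and furthest neighbor methods, the analogue of $\mathcal N(M)$ equals $M-2$.*

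**Proof.** For these methods the $h_k$ are integers, so the caterpillar needs $N\ge M-2$. Conversely, number the merges of $T$ with children before parents. Take as sorts the partitions obtained after merges $1,\dots,M-2$. Two words first united by merge $r$ have similarity $M-1-r$, so every run makes the merges in this order. $\square$

## 3 Construction for free sorting

### 3.1 Dividing a dendrogram into stages

Fix $T$ and $\lambda\in(1,2]$. Let $P_t$ be the partition of $[M]$ into the maximal clusters of $T$ of size less than $2\lambda^t$. Then $P_0$ consists of singletons, and $P_\tau=\{[M]\}$ for the least $\tau$ with $2\lambda^\tau>M$.

Let $C\in P_t\setminus P_{t-1}$. No two subclusters of $C$ of size at least $2\lambda^{t-1}$ are disjoint, so these subclusters form a sequence $A_1\subset\dots\subset A_m=C$. Let $B_0,B_1$ be the children of $A_1$. Put $A_0=B_0$, and $B_k=A_k\setminus A_{k-1}$ for $k\ge2$. Every $B_k$ belongs to $P_{t-1}$, and

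$$A_k=B_0\cup\dots\cup B_k,\qquad |C|<\lambda|A_1|.\tag{3.1}$$

We call $(B_0,\dots,B_m)$ a *chain of stage $t$*.

**Lemma 3.1.** *Let $\sigma$ be an increasing affine function of $s$. Suppose that for each $t=1,\dots,\tau$ there is a number $\theta_t$ with the following properties.*

*(a) If $i,j$ lie in different members of $P_t$, then $\sigma(i,j)\le\theta_t$.*

*(b) For each chain of stage $t$ and $1\le k\le m$, the value $\sigma(A_{k-1},B_k)$ strictly exceeds $\theta_t$, all $\sigma(A_{k-1},B_l)$ with $l>k$, and all $\sigma(B_j,B_l)$ with $k\le j<l$.*

*Then the data produce $T$.*

**Proof.** Suppose that a run has reached $P_{t-1}$. Inductively, each unfinished chain is divided into $A_{k-1},B_k,\dots,B_m$ for some $k$. Such a chain offers a pair above $\theta_t$. By (a), the next merge therefore takes place inside a chain, and by (b) it joins $A_{k-1}$ and $B_k$ in that chain. Thus the run reaches $P_t$, forming only clusters of $T$. $\square$

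### 3.2 The upper bound in Theorem 2.1 (1)

A chain can have far more members than there are values of $s$. We therefore make all later members equally similar to $A_1$, apart from a small bonus, and let the members already merged determine which comes next.

**Proof.** Take $\lambda=2$, so that $\tau=\lfloor\log_2M\rfloor$. Stage $t$ will use $16t+2$ sorts, for a total of $8\tau^2+10\tau$.

There are $64^t$ functions $[2t]\to[8]$. At most $\binom{2t}{t}8^t\le32^t$ of them agree with a given one in $t$ or more places. Choosing greedily as in Gilbert's bound [6] and taking graphs, we obtain $2^t$ subsets of $[2t]\times[8]$, each of size $2t$, with pairwise intersections of size at most $t-1$.

A chain of stage $t$ has $m-1\le|C|-|A_1|<2^t$. Working in each chain separately, for $k=2,\dots,m$ let $F_k$ be a set $F$ of this family, not yet used in the chain, that maximizes

$$\sum_{j=2}^{k-1}|B_j|\,|F_j\cap F|.\tag{3.2}$$

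This is a weighted form of the maximum adjacency ordering of Nagamochi and Ibaraki [11].

For each $c\in[2t]\times[8]$, make one sort. In every chain, it puts $A_1$ and all $B_k$ with $c\in F_k$ into one pile. Make two further sorts. The first has the piles $B_1\cup B_2,\ B_3\cup B_4,\dots$ of every chain, and the second has $B_2\cup B_3,\ B_4\cup B_5,\dots$. In all these sorts, each member of $P_{t-1}$ not mentioned is a pile by itself.

Let $R_t$ be the number of sorts in stages after $t$. Those sorts keep the members of $P_t$ whole, while all other sorts separate different members of $P_t$. Hence (a) holds with $\theta_t=R_t$.

Inside a chain of stage $t$, the earlier stages contribute nothing between different $B_j$. Thus $s'=s-R_t$ satisfies

$$s'(B_j,B_l)=\begin{cases}16t,&(j,l)=(0,1),\\ 2t+\mathbf 1_{l=j+1},&j\le1<l,\\ |F_j\cap F_l|+\mathbf 1_{l=j+1}\le t,&2\le j<l.\end{cases}$$

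This gives (b) for $k=1$. For $2\le k\le l$,

$$|A_{k-1}|\,s'(A_{k-1},B_l)=2t|A_1|+\sum_{j=2}^{k-1}|B_j|\,|F_j\cap F_l|+|B_{k-1}|\mathbf 1_{l=k}.$$

By (3.2), the right side is uniquely maximized at $l=k$. By (3.1), it exceeds $t|A_{k-1}|$. So (b) holds for all $k$, and Lemma 3.1 applies. $\square$

## 4 Construction with two piles

With two piles, unrelated clusters cannot be kept apart, and their accidental agreements disturb the order within a chain. We make these agreements random and then correct their accumulated effect with coordinates that act as digits.

**Proof of the upper bound in Theorem 2.1 (2).** It suffices to treat $q=2$. We construct vectors $x_i\in\{\pm1\}^N$, each coordinate being a sort, and apply Lemma 3.1 to $\sigma(i,j)=\langle x_i,x_j\rangle=2s(i,j)-N$.

Take $\lambda=9/8$, so that $\tau=O(L)$, and put $\ell=\lceil3L\rceil$. The coordinates form $\tau$ blocks. For an integer $\eta$, each block has

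- $40\eta$ *code* coordinates,
- $3\eta$ *coarse* coordinates,
- two *fine* coordinates for each *digit* $r=0,\dots,\ell$.

There are $f=2\tau(\ell+1)=O(L^2)$ fine coordinates in all, and $N=43\eta\tau+f$. Taking $\eta=\lceil KL^2\rceil$ with a large absolute constant $K$, we have $N=O(L^3)$ and

$$\eta\ge2f+\sqrt{8NL},\qquad \eta>12.\tag{4.1}$$

Let $R_t$ be the number of coordinates in blocks after $t$.

**STEP 0: initial values.** For a chain of stage $t$, write

$$a=|A_1|,\qquad w_k=|B_k|,\qquad W_r=(2/3)^ra.$$

By (3.1), $w_2+\dots+w_m<a/8$. Call digit $r$ *active* for $B_k$ if $7w_k\le W_r$. Digit $\ell$ is never active, because $W_\ell<1$.

Initially all entries of block $t$ are $+1$, except in the fine coordinates, which are set as follows for each chain and each digit $r$. On $A_1$, choose entries whose sum is within 1 of $W_r$. On each $B_k$ with $k\ge2$ for which $r$ is inactive, choose entries with sum 0 or 1.

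We now perform STEPS 1 and 2 for $t=1,\dots,\tau$. The only operation at stage $t$ is to reverse the sign of a coordinate of blocks $1,\dots,t$ on a whole member of $P_{t-1}$. Consequently, **inner products within a member of $P_t$ do not change after stage $t$.**

**STEP 1: random signs.** Consider the chains of stage $t$. On each $B_k$, multiply each coordinate of the earlier blocks by a uniform random sign. On each $B_k$ with $k\ge2$, multiply each code coordinate of block $t$ by a random sign of mean $1/2$. All signs are independent.

For $i\in B_j$ and $i'\in B_l$ with $j<l$, these coordinates contribute to $\sigma(i,i')$ a sum of at most $N$ independent signs, with mean

$$\kappa_{jl}=\begin{cases}40\eta,&(j,l)=(0,1),\\20\eta,&j\le1<l,\\10\eta,&2\le j<l.\end{cases}$$

By Hoeffding's inequality, a deviation above $\sqrt{8NL}$ has probability at most $2M^{-4}$. Fix an outcome with no such deviation, and write

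$$\sigma(i,i')=R_t+\kappa_{jl}+e(i,i').\tag{4.2}$$

The error $e$ has four sources: the random deviation, the shortfall from the fine coordinates of later blocks, the fine coordinates of block $t$, and the coarse coordinates of block $t$. By (4.1), the absolute values of all terms from the first three sources total at most $\eta$. Thus $|e|\le4\eta$, whatever signs are chosen next.

**STEP 2: correction.** In each chain, for $k=2,\dots,m$ in turn, we choose the signs on $B_k$ of the coarse and fine coordinates of block $t$. Put

$$E_k=|A_{k-1}|\,e(A_{k-1},B_k),\qquad z_k=w_2+\dots+w_{k-1}+w_k/2.$$

Our aim is

$$|E_k+10\eta z_k|\le12w_k.\tag{4.3}$$

Let $U_c$ be the sum of coordinate $c$ over $A_{k-1}$. For digit $r$, let $d\le d'$ be the two deviations $|U_c-W_r|$. We maintain

$$d+d'\le\max(2,\,2W_r/7),\tag{4.4}$$

which holds for $k=2$ by STEP 0.

Declare all coarse coordinates *free*. For each active digit, declare one coordinate with the smaller deviation free. Give every other fine coordinate the sign for which its sum on $B_k$ points from $U_c$ toward $W_r$.

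The two sums of a digit on $B_k$ have a common absolute value $w$. It equals $w_k\le W_r/7$ if the digit is active, and is at most 1 otherwise. Whatever the free signs are, the new deviations total at most

$$d+w+|d'-w|\le\max(d+d',\,2w).$$

So (4.4) is preserved.

Each free coordinate is constant on $B_k$, and hence contributes $\pm U_c$ to $E_k$. For a coarse coordinate, $7a/8\le U_c\le9a/8$. For the free coordinate of digit $r$, (4.4) gives $6W_r/7\le U_c\le8W_r/7$.

Let $\rho$ be $-10\eta z_k$ minus the part of $E_k$ that does not come from free coordinates. Then

$$|\rho|\le10\eta\cdot\frac a8+\eta\cdot\frac{9a}8<3\eta\cdot\frac{7a}8\le\sum_{c\text{ coarse}}U_c .$$

Go through the coarse coordinates, and then through the free fine coordinates in order of increasing $r$. Give each the sign of the current $\rho$, and subtract its contribution from $\rho$. Each step replaces $|\rho|$ by $\bigl||\rho|-U_c\bigr|$.

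After the coarse coordinates, $|\rho|\le9a/8$. At a fine coordinate, $|\rho|\le2U_c$ before the step implies $|\rho|\le U_c$ after it. The hypothesis holds at every step, because

$$\frac{9a}8\le2\cdot\frac{6W_0}7,\qquad \frac{8W_r}7=2\cdot\frac{6W_{r+1}}7 .$$

If $r$ is the last active digit, we end with $|\rho|\le12W_{r+1}/7<12w_k$. If no digit is active, we end with $|\rho|\le9a/8<8w_k$. This proves (4.3).

**STEP 3: verification.** Two words in different members of $P_t$ are first united at some stage $t'>t$. The blocks before $t'$ and the code coordinates of block $t'$ contribute at most $40\eta+\eta$ to their inner product. Hence their similarity is at most $R_{t'-1}+\eta\le R_t+\eta$, and (a) holds with $\theta_t=R_t+\eta$.

By (4.2), $\sigma(B_0,B_1)\ge R_t+36\eta$, while every other pair in the chain has similarity at most $R_t+24\eta$. This is (b) for $k=1$.

For $k\ge2$, the set $A_1$ makes up more than $8/9$ of $A_{k-1}$. The average of $\kappa$ between $A_{k-1}$ and $B_k$ therefore exceeds $18\eta$, and

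$$\sigma(A_{k-1},B_k)>R_t+14\eta\ge\sigma(B_j,B_l)\qquad(k\le j<l).$$

Finally, let $l>k$. Since $z_l-z_k\ge(w_k+\dots+w_l)/2$, (4.3) gives

$$E_k-E_l\ge(5\eta-12)(w_k+\dots+w_l)>4\eta(w_k+\dots+w_{l-1}).$$

Together with $|e|\le4\eta$, this yields

$$|A_{k-1}|\,e(A_{k-1},B_l)\le E_l+4\eta(w_k+\dots+w_{l-1})<E_k.$$

As $\kappa_{jk}=\kappa_{jl}$ for $j<k$, we conclude that $\sigma(A_{k-1},B_l)<\sigma(A_{k-1},B_k)$. So (b) holds. $\square$

## 5 Lower bounds on the number of examinees

### 5.1 Two bounds for codes

The first lemma is an entropy form of Plotkin's averaging and shortening argument [12].

**Lemma 5.1.** *Let $H$ be a set of at least $N$ distinct vectors in $\{0,1\}^D$. Suppose that each has at most $N$ ones and that all pairwise inner products are at most $g\ge0$. Then the mean $v_H$ satisfies*

$$\log|H|\le\log(2DN)+2\log(2eD)\,\bigl(g+1-\|v_H\|^2\bigr).$$

**Proof.** We use induction on $|H|$. Since $\|v_H\|^2\le g+N/|H|\le g+1$, the claim holds when $|H|\le2DN$.

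Otherwise, some coordinate takes its rarer value with frequency $p\ge1/(2D)$. If none did, more than half of the vectors would equal the coordinatewise majority vector, contrary to distinctness. Split $H$ by this coordinate. Both parts have at least $N$ elements.

Average their two inequalities with weights $p$ and $1-p$. The average of the squared norms of the two means is at least $\|v_H\|^2+p(1-p)$. The average of the logarithms of the two sizes falls short of $\log|H|$ by

$$-p\log p-(1-p)\log(1-p)\le p\log(e/p)\le2\log(2eD)\,p(1-p).$$

The claim follows. $\square$

The second lemma is a simple instance of the linear programming method of [2] and [8]. We include a proof because we need it for $\varepsilon$ tending to zero.

**Lemma 5.2.** *Let $D\ge3$, $0<\varepsilon\le1/5$ and $k=\lceil24D\varepsilon^2\rceil$. If $n$ unit vectors in $\mathbb R^D$ have pairwise inner products at most $\varepsilon$, then $n\le10D^{k+1/2}$.*

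**Proof.** Let $p_j$ be the orthonormal polynomials for the law $\mu$ of one coordinate of a uniform unit vector. We use the following standard facts [3, 13]. For a polynomial $\phi$, the kernel $\phi(\langle x,y\rangle)$ is positive semidefinite on the sphere exactly when $\phi$ is a nonnegative combination of the $p_j$. Such polynomials are closed under products. The number $p_j(1)^2$ is the dimension of the space of spherical harmonics of degree $j$, so it is at most $D^j$. Finally,

$$tp_j=\gamma_{j+1}p_{j+1}+\gamma_jp_{j-1},\qquad \gamma_0=0,\quad \gamma_j=\sqrt{\frac{j(j+D-3)}{(2j+D-2)(2j+D-4)}}\quad(j\ge1).$$

Since $k\le D$, we have $\gamma_k^2\ge k/(6D)\ge4\varepsilon^2$. Put $\phi=p_{k-1}+p_k$. Then $(t-\gamma_k)\phi=\gamma_{k-1}p_{k-2}+\gamma_{k+1}p_{k+1}$, so $(t-\gamma_k)\phi^2$ gives a positive semidefinite kernel. So does $\phi^2-2$, because $\int\phi^2d\mu=2$. Summing over ordered pairs of the given vectors,

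$$0\le\sum_{x,y}(\langle x,y\rangle-\gamma_k)\,\phi(\langle x,y\rangle)^2\le n\phi(1)^2-\frac{\gamma_k}2\sum_{x,y}\phi(\langle x,y\rangle)^2\le4nD^k-\gamma_kn^2 .$$

Hence $n\le4D^k\sqrt{6D}$. $\square$

### 5.2 Codes contained in a caterpillar

Suppose that $N$ sorts produce the caterpillar. By adjusting $c_1$, we may assume that $M$ is large and $N\le L^3$.

Represent word $i$ by the $0$–$1$ vector $x_i$, indexed by all piles of all sorts, that records the piles containing $i$. Then $\langle x_i,x_j\rangle=s(i,j)$ and $\|x_i\|^2=N$. Let $u_k$ be the mean of $x_1,\dots,x_k$, and let $\psi_k$ be the mean similarity of distinct words in $[k]$. Thus

$$\psi_k=\binom k2^{-1}\sum_{j=2}^k(j-1)h_j,\qquad \|u_k\|^2=\psi_k+\frac{N-\psi_k}k .\tag{5.1}$$

By Lemma 2.2, $\psi_k$ is nonincreasing and $\psi_k\ge h_k$. At most a quarter of the pairs in $[4a]$ lie in $[2a]$, so $\psi_{4a}\le\frac14\psi_a+\frac34h_{2a}$. Equivalently,

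$$\psi_a-h_{2a}\le\tfrac43(\psi_a-\psi_{4a}).\tag{5.2}$$

Call $a=4^j\lceil\sqrt M\rceil$, with $j\ge0$, a *scale* if $4a\le M$. There are at least $L/3$ scales.

**Proof of the lower bound in Theorem 2.1 (1).** The differences $\psi_a-\psi_{4a}$ over all scales sum to at most $N$. By (5.2), some scale has $\psi_a-h_{2a}\le4N/L$.

The values $h_{a+1}>\dots>h_{2a}$ lie in $(0,N]$. Hence there are an integer $g\ge0$ and an interval $I=\{b+1,\dots,b+n\}\subset(a,2a]$ such that

$$n\ge a/N,\qquad g<h_k\le g+1\quad(k\in I).$$

By (2.1) and integrality, $s(i,j)\le g$ for distinct $i,j\in I$. By (5.1),

$$\|u_b\|^2\le\psi_a+1\le g+\delta,\qquad \delta:=4N/L+2.\tag{5.3}$$

For $k\in I$, the number $Q_k=\sum_{i<k}(s(i,k)-g)=(k-1)(h_k-g)$ is a positive integer. If $k,k+1\in I$, the second inequality of (2.1) gives

$$Q_{k+1}\le\sum_{i<k}(s(i,k+1)-g)<Q_k.$$

So $Q_k\ge n/2$ on the set $G$ of the first $\lceil n/2\rceil$ elements of $I$. The terms of $Q_k$ with $i>b$ are nonpositive. Therefore

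$$\langle x_k,u_b\rangle\ge g+\frac{Q_k}{b}\ge g+\frac1{4N}\qquad(k\in G).\tag{5.4}$$

Keep only the coordinates in which $u_b$ is at least $1/(8N^2)$. There are at most $8N^3$ of them, since the entries of $u_b$ sum to $N$. Let $y_k$ and $u$ be the restrictions of $x_k$ and $u_b$ to these coordinates. The discarded ones contribute at most $1/(8N)$ to (5.4), so

$$\|y_k\|^2\ge\langle y_k,u\rangle>g\qquad(k\in G).$$

Since $\langle y_j,y_k\rangle\le g$ for $j\ne k$, these vectors are distinct. By (5.3), their mean $v$ satisfies

$$\|v\|^2\ge2\langle v,u\rangle-\|u\|^2\ge g-\delta.$$

We have $|G|\ge\sqrt M/(2N)\ge N$, so Lemma 5.1 gives

$$\frac L2-\log(2N)\le\log(16N^4)+2\log(16eN^3)\left(\frac{4N}L+3\right).$$

As $\log N\le3\log L$, it follows that $N\ge c_1L^2/\log L$. $\square$

**Proof of the lower bound in Theorem 2.1 (2).** Now the $x_i$ lie in $\mathbb R^D$ with $D=qN$. We may assume $D\le L^3$, and $D\ge3$ by part (1).

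By (2.1) with $k=2$, every pair other than $\{1,2\}$ has similarity at most $N-1$. Hence $1/2\le N-\psi_k\le N$ for $k\ge3$. Some scale therefore satisfies

$$\frac{N-\psi_{4a}}{N-\psi_a}\le(2N)^{3/L}=1+O\!\left(\frac{\log L}L\right).$$

Write $\psi=\psi_a$ and $\Delta=\psi-h_{2a}$. By (5.2), $\Delta=O(\log L/L)\,(N-\psi)$.

For distinct $i,j\in(a,2a]$, (2.1) gives $s(i,j)\le\psi$ and $\langle x_j,u_a\rangle\le\psi$. It follows that

$$0\le a\bigl(\psi-\langle x_j,u_a\rangle\bigr)\le\sum_{i<j}(\psi-s(i,j))=(j-1)(\psi-h_j)\le2a\Delta .$$

By (5.1), the $a$ vectors $y_j=x_j-u_a$ then satisfy

$$\|y_j\|^2\ge N-\psi,\qquad \langle y_i,y_j\rangle\le4\Delta+\frac{N-\psi}a\quad(i\ne j).$$

After normalization, their pairwise inner products are at most $\varepsilon=O(\log L/L)$. Lemma 5.2 gives

$$\frac L2\le\log a=O\!\left(\log L+\frac{D(\log L)^3}{L^2}\right).$$

Thus $qN=D\ge c_1(L/\log L)^3$. This completes the proof of Theorem 2.1. $\square$

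The next example shows that the exponent 2 depends on requiring every run to give $T$. It is not enough to ask for one run in which all inner edges have positive length.

**Example 5.3.** Use the stages of section 3.2 with only three sorts each. In every chain, two of the sorts have the piles $A_1,B_2,\dots,B_m$. The third would ideally give each $B_l$ the same small similarity to $A_1$. For the caterpillar, where $B_2,\dots,B_m$ are single words, this is achieved by pairing each of them with its own word of $A_1$ and leaving all other words alone.

A pair in a third sort consists of words from different members of $P_{t-1}$, so it does not affect the similarities within those members. Let $R_t=2(\tau-t)$, and consider a run that has formed $[2^t-1]$.

- The next word $2^t$ has similarity $R_t+2$ to this cluster. Every competing pair has similarity at most $R_t+1$.
- Once $[k]$ is formed, with $2^t\le k<2^{t+1}-1$, all remaining words of the stage tie at $R_t+1/k$.
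- No other pair exceeds this value. Two remaining words of the stage have similarity $R_t$, and any pair involving a later word has similarity at most $R_t$.

Breaking ties in favor of the smallest word gives the caterpillar, with strictly monotone heights, from only $3\lfloor\log_2M\rfloor$ examinees.

## 6 Concluding remarks and discussions

We determined, up to powers of $\log\log M$, how many examinees are needed to produce an arbitrary topology. Kobayashi and Orita [9] prefer the group average method because it is a projection and is locally linear. Theorem 2.1 and Lemma 2.3 give another distinction. Among the three projections they consider, it is the only one that can express every topology with a sublinear number of examinees.

The theorem can also be read without reference to sorting. Every rooted binary tree with $M$ leaves is the unique group average tree of $M$ binary strings of length $O(\log^3M)$ under the Hamming distance. The exponent 3 cannot be lowered over any fixed alphabet.

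These results concern which outputs are possible, and not how reliably a dendrogram is estimated from random examinees. The constants are not optimized, and for $M=50$ the bound $M-2$ is still better than ours. We have not closed the $\log\log M$ gaps. It also remains open how many piles are as good as unlimited sorting. By Theorem 2.1 (2), at least $(\log M)^{1-o(1)}$ piles are needed to reach the exponent 2.
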